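# The Number of Non-dominated Solutions in 0-1 Optimization with Evidential Linear Objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many solutions of a 0-1 minimization problem are maximal, or equivalently E-admissible, when the costs are described by a belief function with rectangular focal sets and the instance is random. In the basic model, the lower expected costs are independent standard exponential variables, and the upper expected costs are $\lambda>1$ times larger. Suppose that every feasible solution has $k$ elements and that the optimal cost is $o(k)$, as for assignments, spanning trees and tours in complete graphs. We prove that, with high probability, the number of maximal solutions lies between $\rho(\lambda)^{k-o(k)}$ and $\lambda^{k+o(k)}$, where $\rho(\lambda)>1$ is explicit and does not depend on the feasible set. The upper bound is attained, and $\rho(\lambda)$ is asymptotically best possible as $\lambda\to\infty$. For $\lambda=2$, the best possible base in the lower bound lies between $1.579$ and the golden ratio. We also give exact formulas for the expected number of maximal solutions and for the probability that there is only one.

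*Keywords:* Belief function, Robust optimization, Combinatorial optimization, Possibly optimal solution, Average-case analysis.

## 1. Introduction

Many problems in transportation, scheduling and network design ask for a cheapest member of a family of sets. When the costs are only partially known, some solutions cannot be compared, and the decision maker receives a set of non-dominated solutions. The usefulness of this answer depends on the size of the set.

Vu *et al.* [15] studied such problems when the costs are described by a belief function whose focal sets are Cartesian products of compact sets. For 0-1 problems, they proved that maximality and E-admissibility select the same solutions. These are the *possibly optimal* solutions of robust optimization [11, 18] for the intervals formed by the lower and upper expected costs. They also observed, using [8], that there can be exponentially many of them.

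That observation concerns specially constructed instances. In this paper, we ask how many non-dominated solutions a *typical* instance has. For instance, suppose that $p$ jobs must be assigned to $p$ machines, that the nominal costs are random, and that each expected cost is known up to a factor of two. Should one expect a short list of assignments? Would the answer change for trees or tours, or could a well-chosen feasible set keep the list short?

Similar questions have been studied for Pareto optima. With a fixed number of objectives and random coefficients, their expected number is polynomial [3, 4], and lower bounds on this expectation are known for particular feasible sets [5]. For interval costs, the closest work we know is that of Friedlander [6]. Under Gaussian costs and additive perturbations, he gives an exact expression for the probability that one solution stays optimal throughout a box, and derives an exponential limit law for the stability radius of the assignment problem. In our terms, this concerns the event that there is a single non-dominated solution. We are not aware of an earlier high-probability lower bound on their number that holds for general feasible sets.

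Our contributions are the following.

1. We consider independent random cost intervals whose endpoints have densities in ratio $\lambda>1$ at zero (Assumption 2). If all solutions have $k$ elements and the optimal cost is $o(k)$, then with high probability the number of maximal solutions lies between $\rho(\lambda)^{k-o(k)}$ and $\lambda^{k+o(k)}$ (Proposition 4). This is our main result. The difficulty is the lower bound, which uses no structure of the feasible set.
2. We show that the base $\lambda$ is attained. We also compute the exact base $\sigma(\lambda)$ for the selection problem with exponential costs (Proposition 5). It is close to $\rho(\lambda)$, and both are asymptotic to $\lambda/\ln\lambda$ as $\lambda\to\infty$. We do not determine the best lower base for fixed $\lambda$.
3. We express the expected number of maximal solutions, and the probability that there is only one, through the deterministic problem (Proposition 2). With exponential costs and a factor of two, there are on average about $2^pe^{-\pi^2/6}$ maximal assignments, but only about $p/2$ maximal paths between two vertices of a complete graph on $p$ vertices.

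We note that the third contribution rests on a change of variables on each optimality cone, an idea used in [6] and in earlier work cited there. The main result needs a different argument, because the mean can exceed the typical value by an exponential factor. We replace the coefficients one at a time, in the manner of Lindeberg, using a new one-dimensional inequality. A geometric relative is the result of [14] that, for a partition of Euclidean space into cells of bounded volume, *some* small cube meets exponentially many cells. Here we need such a conclusion for *most* boxes.

Section 2 recalls the necessary background. Section 3 introduces the random model, Section 4 contains the results, and Section 5 concludes.

## 2. 0-1 problems with evidential coefficients

We consider the problem

$$\min\ c^Tx\quad\text{s.t. } x\in\mathcal X\subseteq\{0,1\}^n, \tag{01COP}$$

where $\mathcal X\ne\emptyset$. We write $i\in x$ when $x_i=1$. The set $\mathcal X$ is *$k$-uniform* if each of its members has exactly $k$ elements. When the optimal solution under a scenario $c$ is unique, we denote it by $x^*(c)$.

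Knowledge about $c$ is given by a mass function $m$ [13], that is, by positive masses $m(F)$ summing to one on finitely many focal sets $F\subseteq\mathbb R^n$. A probability measure $P$ is compatible with $m$ if $P(A)\ge\sum_{F\subseteq A}m(F)$ for every Borel set $A$. A solution $x$ is *maximal* if no $y\in\mathcal X$ satisfies $\inf_P E_P(c^Tx-c^Ty)>0$, where $P$ ranges over the compatible measures. It is *E-admissible* if it minimizes the expected cost for some compatible $P$. The corresponding sets of solutions are denoted by $Opt_{max}$ and $Opt_{adm}$.

**Assumption 1** (Rectangular focal sets). *Every focal set has the form $F=\times_{i=1}^nF^{\downarrow i}$, with each $F^{\downarrow i}\subseteq\mathbb R$ non-empty and compact.*

The lower and upper expected values of $c_i$ are then

$$l_i=\sum_F m(F)\min F^{\downarrow i},\qquad u_i=\sum_F m(F)\max F^{\downarrow i}.$$

Let $\mathcal C=\times_{i=1}^n[l_i,u_i]$. For $x\in\mathcal X$, let $\underline c^x$ be the scenario equal to $l_i$ for $i\in x$ and to $u_i$ for $i\notin x$.

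**Proposition 1** ([15, Proposition 16]). *Under Assumption 1, the following are equivalent:*

*(i) $x\in Opt_{max}$;*

*(ii) $x\in Opt_{adm}$;*

*(iii) $x$ is optimal under $\underline c^x$;*

*(iv) $x$ is optimal under some $c\in\mathcal C$.*

The quantity studied in this paper is $N:=|Opt_{max}|=|Opt_{adm}|$.

## 3. Random evidential coefficients: modelling

We now fix $\mathcal X$ and draw at random a mass function satisfying Assumption 1. From here on, $\mathbb P$ and $\mathbb E$ refer to this draw. By Proposition 1, only the law of the intervals $[l_i,u_i]$ matters.

**Assumption 2** (Independent intervals). *The pairs $(l_i,u_i)$ are independent and identically distributed, with $0<l_i\le u_i$. The variables $l_i$ and $u_i$ have positive densities $f$ and $g$ on $(0,\infty)$. There are constants $\lambda>1$ and $C>0$ such that*

$$\left|\ln\frac{f(s)}{g(s)}-\ln\lambda\right|\le Cs\qquad\text{for all }s>0. \tag{1}$$

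Thus $\lambda$ measures the imprecision of the small costs. Both assumptions are in force throughout the rest of the paper. We write

$$V=\min_{x\in\mathcal X}l^Tx,\qquad V^+=\min_{x\in\mathcal X}u^Tx.$$

**Example 1** (The exponential model). *Let the $l_i$ be independent exponential variables of mean one, and let $u_i=\lambda l_i$. Then $f(s)/g(s)=\lambda e^{-(1-1/\lambda)s}$, so Assumption 2 holds, and $V^+=\lambda V$.*

*For an illustration, let the nominal costs $\xi_i$ be independent and identically exponentially distributed. Give mass $0.8$ to the focal set $\times_i[\xi_i,1.5\,\xi_i]$ (normal operation) and mass $0.2$ to $\times_i[2\xi_i,6\xi_i]$ (disruption). Then $l_i=1.2\,\xi_i$ and $u_i=2.4\,\xi_i$. Up to scale, this is the exponential model with $\lambda=2$.*

**Example 2** (Unequal imprecision). *Keep the same $l_i$, and let $u_i=R_il_i$. Here the $R_i\ge1$ are independent, identically distributed, independent of $l$, and not almost surely equal to one. Then $g(s)/f(s)=\mathbb E[R_1^{-1}e^{(1-1/R_1)s}]$. Hence Assumption 2 holds with $\lambda=1/\mathbb E[1/R_1]$ and $C=1$.*

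We will often use the following fact. If a scenario has independent coordinates with densities, then almost surely no two solutions have the same cost under it.

## 4. Random evidential coefficients: counting

### 4.1. The expected number

We begin with two identities that hold for every feasible set.

**Proposition 2.** *We have*

$$\mathbb E N=\mathbb E\prod_{i\in x^*(u)}\frac{f(u_i)}{g(u_i)},\qquad \mathbb P(N=1)=\mathbb E\prod_{i\in x^*(l)}\frac{g(l_i)}{f(l_i)}. \tag{2}$$

*In the exponential model, let $K$ be the number of elements of $x^*(l)$, and let $\Phi(t)=\mathbb E[t^Ke^{-(t-1)V}]$. Then*

$$\mathbb EN=\Phi(\lambda),\qquad\mathbb P(N=1)=\Phi(1/\lambda). \tag{3}$$

*Proof.* Fix $x$. The law of $\underline c^x$ has density $c\mapsto\prod_{i\in x}f(c_i)/g(c_i)$ with respect to the law of $u$. Hence, for every $v\in(0,\infty]$, Proposition 1 gives

$$\mathbb P(x\in Opt_{max},\ l^Tx\le v)=\mathbb E\Big[\mathbf 1\{x^*(u)=x,\ V^+\le v\}\prod_{i\in x}\frac{f(u_i)}{g(u_i)}\Big]. \tag{4}$$

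Summing over $x$ with $v=\infty$ proves the first identity.

Let $\overline c^x$ be equal to $u_i$ for $i\in x$ and to $l_i$ for $i\notin x$. If $Opt_{max}=\{x\}$, then $x$ is optimal under every scenario of $\mathcal C$, including $\overline c^x$. Conversely, suppose that $x$ is the unique optimum under $\overline c^x$. Then

$$c^T(y-x)\ge(\overline c^x)^T(y-x)>0\qquad\text{for all } c\in\mathcal C\text{ and } y\in\mathcal X\setminus\{x\},$$

so $Opt_{max}=\{x\}$. Therefore $\mathbb P(N=1)=\sum_x\mathbb P(x\text{ is optimal under }\overline c^x)$. The same change of measure, now with respect to the law of $l$, gives the second identity.

In the exponential model, we have $x^*(u)=x^*(l)$, $f(u_i)/g(u_i)=\lambda e^{-(\lambda-1)l_i}$ and $g(l_i)/f(l_i)=\lambda^{-1}e^{(1-1/\lambda)l_i}$. This yields (3). □

When $\mathcal X$ is $k$-uniform, its structure enters (3) only through the law of $V$.

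**Corollary 1.** *In the exponential model, consider a sequence of $k$-uniform feasible sets with $k\to\infty$.*

*(i) If $\lambda$ is fixed and $V$ converges in probability to a constant $v$, then $\mathbb EN\sim\lambda^ke^{-(\lambda-1)v}$ and $\mathbb P(N=1)\sim\lambda^{-k}e^{(1-1/\lambda)v}$.*

*(ii) If $V/k\to0$ in probability and $\lambda=1+\tau/k$ with $\tau>0$ fixed, then $\mathbb EN\to e^\tau$ and $\mathbb P(N=1)\to e^{-\tau}$.*

*Proof.* The claims about $\mathbb EN$ follow from (3) by bounded convergence.

For the other claims, note that $l$ has the same law as $j$ times the coordinatewise minimum of $j$ independent copies of $l$. Hence $\mathbb P(V>ja)\le\mathbb P(V>a)^j$ for all integers $j\ge1$ and all $a>0$. For $\theta>0$, it follows that

$$\mathbb E\big[e^{\theta V}\mathbf 1\{V>a\}\big]\le\sum_{j\ge1}e^{\theta a(j+1)}\,\mathbb P(V>a)^j.$$

Take $\theta=1-1/\lambda$, with $a=v+1$ in case (i) and $a=k$ in case (ii). Then $\theta a$ is bounded and $\mathbb P(V>a)\to0$, so the sum tends to zero. Bounded convergence on $\{V\le a\}$ completes the proof. □

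**Example 3** (Assignments, trees and tours). *Consider the $p\times p$ assignment problem, and the spanning tree and travelling salesman problems on the complete graph with $p$ vertices. Here $k=p$, $p-1$ and $p$, respectively. In the exponential model, $V$ converges in probability to $\pi^2/6$ [1, 16], to $\zeta(3)$ [7], and to a constant close to $2.0415$ [17]. Corollary 1 therefore applies to all three problems. In each case, a unique maximal solution is likely only when the relative imprecision $\lambda-1$ is $O(1/p)$.*

**Example 4** (Shortest paths). *Let $\mathcal X$ be the set of paths between two given vertices of the complete graph with $p$ vertices, in the exponential model. We use the standard description of Dijkstra's algorithm on this graph [9, 10]. Step $j$ lasts an exponential time of rate $j(p-j)$ and attaches a uniformly chosen new vertex to a uniformly chosen vertex of the current tree, all these choices being independent. The destination is reached at a step $J$ that is uniform on $\{1,\dots,p-1\}$. Given $J$, its depth $K$ is a sum of independent Bernoulli variables of means $1,1/2,\dots,1/J$, and is independent of $V$. Thus, for $t>0$,*

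$$\Phi(t)=\frac1{p-1}\sum_{J=1}^{p-1}\prod_{j=1}^J\Big(1+\frac{t-1}{j}\Big)\frac{j(p-j)}{j(p-j)+t-1}\ \sim\ \frac{p^{\,t-1}}{\Gamma(t+1)}.$$

*Indeed, the product of the second factors tends to one uniformly in $J$, since $\sum_j1/(j(p-j))\to0$. The product of the first factors is $\Gamma(J+t)/(\Gamma(t)J!)\sim J^{t-1}/\Gamma(t)$. In particular, $\mathbb EN\sim p/2$ when $\lambda=2$.*

### 4.2. The typical number

A large mean could be caused by rare instances, so Proposition 2 does not show that $N$ is usually large. We prove this by bounding a negative moment of $N$.

Fix $q\in(0,1)$ and $\gamma\in(0,1]$, and set

$$\alpha=(1-q)^{1+\gamma},\qquad\beta=q^{1+\gamma}.$$

For $t>0$, define $\kappa(t)=1-\alpha+\alpha t$ and

$$W(t)=\begin{cases}\min\left\{\dfrac1{\kappa(t)},\ \Big(\dfrac{\kappa(t)}{t+\beta(1-t)}\Big)^{1/\gamma}\right\}&\text{if }t\le1,\\[2ex] 1/t&\text{if }t>1.\end{cases} \tag{5}$$

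Since $\alpha+\beta\le1$, we have $t+\beta(1-t)\le\kappa(t)\le1$ for $t\le1$. Hence $W$ is continuous and $W(t)\ge\min\{1,1/t\}$.

By convexity of $s\mapsto s^{-\gamma}$, for all $a,b>0$ and $\theta\in(0,1)$,

$$(a+b)^{-\gamma}\le\theta^{1+\gamma}a^{-\gamma}+(1-\theta)^{1+\gamma}b^{-\gamma}, \tag{6}$$

with equality when $(1-\theta)a=\theta b$.

**Lemma 1.** *Let $t>0$, $a\ge0$ and $b>0$, and write $\kappa=\kappa(t)$ and $W=W(t)$.*

*(i) If $(1-q)a\le qb$, then $\Psi_0(a,b):=(a+b)^{-\gamma}-\alpha(1-t)b^{-\gamma}\le\kappa\,(Wa+b)^{-\gamma}$.*

*(ii) If $(1-q)a\ge qb$, then $\Psi_1(a,b):=t(a+b)^{-\gamma}+\beta(1-t)a^{-\gamma}\le\kappa\,(Wa+b)^{-\gamma}$.*

*Proof.* All the expressions are homogeneous of degree $-\gamma$. We may therefore restrict them to the segment $Wa+b=1$, on which both right-hand sides equal $\kappa$. Let $z$ be the point of this segment where $(1-q)a=qb$. Since

$$\Psi_1-\Psi_0=(1-t)\big(\beta a^{-\gamma}+\alpha b^{-\gamma}-(a+b)^{-\gamma}\big),$$

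the equality case of (6) gives $\Psi_0(z)=\Psi_1(z)$.

Suppose that $t\le1$. By convexity and $W\le1/\kappa$,

$$(a+b)^{-\gamma}\le\kappa(a/\kappa+b)^{-\gamma}+(1-\kappa)b^{-\gamma}\le\kappa(Wa+b)^{-\gamma}+\alpha(1-t)b^{-\gamma}.$$

This proves (i), and in particular $\Psi_1(z)\le\kappa$. At the endpoint $(1/W,0)$, we have $\Psi_1=(t+\beta(1-t))W^\gamma\le\kappa$ by (5). As $\Psi_1$ is convex when $t\le1$, (ii) follows.

Suppose now that $t>1$, so that $W=1/t<1$. Apply (6) to the numbers $(1-W)a$ and $Wa+b$, with $\theta=q(1-W)$. Since $1-\theta=W+(1-W)(1-q)$, convexity gives

$$(1-\theta)^{1+\gamma}\le W+(1-W)\alpha=W\kappa.$$

Hence

$$(a+b)^{-\gamma}\le\beta(1-W)a^{-\gamma}+W\kappa\,(Wa+b)^{-\gamma}.$$

Multiplying by $t$ proves (ii), and in particular $\Psi_0(z)\le\kappa$. At the endpoint $(0,1)$, we have $\Psi_0=\kappa$. As $\Psi_0$ is convex when $t>1$, (i) follows. □

We now draw a precise scenario $S\in\mathcal C$. Independently for each $i$, and independently of the intervals, let $S_i=u_i$ with probability $\alpha$ and $S_i=l_i$ otherwise. Put

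$$t(s)=g(s)/f(s),\qquad w(s)=W(t(s)).$$

The density of $S_i$ is $(1-\alpha)f(s)+\alpha g(s)=f(s)\kappa(t(s))$.

The next lemma is the main step. It compares an interval with a precise cost that carries the weight $w$.

**Lemma 2.** *Let $A:(0,\infty)\to[0,\infty)$ be non-increasing. Let $B:(0,\infty)\to(0,\infty)$ be non-decreasing and bounded away from zero. Then*

$$\mathbb E\big(A(l_1)+B(u_1)\big)^{-\gamma}\le\mathbb E\big(w(S_1)A(S_1)+B(S_1)\big)^{-\gamma}.$$

*Proof.* Let $I=\{s:(1-q)A(s)\ge qB(s)\}$. By monotonicity, $I$ is a possibly empty initial segment of $(0,\infty)$. Write $\varphi=(A+B)^{-\gamma}$, and define two bounded functions by

$$(L,U)=\begin{cases}\big(\beta A^{-\gamma},\ \varphi-\beta A^{-\gamma}\big)&\text{on }I,\\ \big(\varphi-\alpha B^{-\gamma},\ \alpha B^{-\gamma}\big)&\text{outside }I.\end{cases}$$

We claim that

$$\big(A(s)+B(s')\big)^{-\gamma}\le L(s)+U(s')\qquad\text{whenever }s\le s'. \tag{7}$$

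There are three cases.

- If $s\in I$ and $s'\notin I$, then (7) is (6) with $\theta=q$.
- Suppose that $s,s'\notin I$, and put $a=A(s)$. Differentiation shows that $b\mapsto(a+b)^{-\gamma}-\alpha b^{-\gamma}$ is non-increasing where $qb\ge(1-q)a$. This range contains $[B(s),B(s')]$. Comparing the values at the two ends gives (7).
- Suppose that $s,s'\in I$, and put $b=B(s')$. The map $a\mapsto(a+b)^{-\gamma}-\beta a^{-\gamma}$ is non-increasing where $(1-q)a\ge qb$. This range contains $[A(s'),A(s)]$, and (7) follows in the same way.

Since $l_1\le u_1$, inequality (7) yields

$$\mathbb E\big(A(l_1)+B(u_1)\big)^{-\gamma}\le\int_0^\infty\big(L(s)+t(s)U(s)\big)f(s)\,ds.$$

With $t=t(s)$, the quantity $L(s)+tU(s)$ equals $\Psi_1(A(s),B(s))$ on $I$ and $\Psi_0(A(s),B(s))$ outside $I$. By Lemma 1, the integral is at most

$$\int_0^\infty\big(w(s)A(s)+B(s)\big)^{-\gamma}\kappa(t(s))f(s)\,ds,$$

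which is the required expectation. □

Applying Lemma 2 to each coefficient in turn compares $N$ with the weight of a single optimal solution.

**Proposition 3.** *For every feasible set $\mathcal X$ and every $M>0$,*

$$\mathbb E(M+N)^{-\gamma}\le\mathbb E\Big(M+\prod_{i\in x^*(S)}w(S_i)\Big)^{-\gamma}.$$

*Proof.* For $0\le j\le n$, let $c^{x,j}$ be the scenario that agrees with $S$ on the first $j$ coordinates and with $\underline c^x$ on the others. Set

$$Z_j=M+\sum_{x\in\mathcal X}\mathbf 1\{x\text{ is optimal under }c^{x,j}\}\prod_{i\in x,\ i\le j}w(S_i).$$

By Proposition 1, $Z_0=M+N$. Moreover, $Z_n=M+\prod_{i\in x^*(S)}w(S_i)$ almost surely. It suffices to prove that $\mathbb EZ_{j-1}^{-\gamma}\le\mathbb EZ_j^{-\gamma}$ for each $j\ge1$.

Condition on all the triples $(l_i,u_i,S_i)$ with $i\ne j$. Let $\chi_x(s)$ be the indicator that $x$ is optimal under $c^{x,j}$ after its $j$th coordinate is replaced by $s$. If $j\in x$, lowering $s$ preserves the optimality of $x$, so $\chi_x$ is non-increasing. If $j\notin x$, then $\chi_x$ is non-decreasing. Therefore

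$$A(s)=\sum_{x:\,j\in x}\chi_x(s)\prod_{i\in x,\ i<j}w(S_i),\qquad B(s)=M+\sum_{x:\,j\notin x}\chi_x(s)\prod_{i\in x,\ i<j}w(S_i)$$

satisfy the hypotheses of Lemma 2. They do not depend on the $j$th triple, and

$$Z_{j-1}=A(l_j)+B(u_j),\qquad Z_j=w(S_j)A(S_j)+B(S_j).$$

Lemma 2 gives the desired inequality conditionally, and hence unconditionally. □

Let $H(q)=-q\ln q-(1-q)\ln(1-q)$ and $\kappa_q=q+(1-q)/\lambda$. Define

$$\rho(\lambda)=\sup_{0<q<1}\ \min\left\{\frac1{\kappa_q},\ \exp\frac{(1-1/\lambda)H(q)}{\kappa_q}\right\}. \tag{8}$$

Both terms in the minimum exceed one, so $\rho(\lambda)>1$. We can now state the main result.

**Proposition 4.** *Let $0<\varepsilon<\rho(\lambda)-1$. There are $\delta,\eta>0$, depending only on $\varepsilon$ and on the constants $\lambda$ and $C$ of Assumption 2, such that for all $n$ and $k$ and every $k$-uniform $\mathcal X\subseteq\{0,1\}^n$,*

$$\mathbb P\Big((\rho(\lambda)-\varepsilon)^k\le N\le(\lambda+\varepsilon)^k\Big)\ge1-3\,\mathbb P(V^+>\delta k)-3e^{-\eta k}.$$

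*In particular, for a fixed law of the intervals, if $k\to\infty$ and $V^+/k\to0$ in probability, then both bounds on $N$ hold with probability tending to one.*

*Proof.* Write $\rho=\rho(\lambda)$ and $r=\rho-\varepsilon/2>1$. We first choose the parameters.

Fix $q$ and $t=1/\lambda$, and let $\gamma\to0$. Both $\kappa(t)$ and $t+\beta(1-t)$ tend to $\kappa_q$. Their difference is

$$(1-t)(1-\alpha-\beta)=(1-t)\,\gamma H(q)+O(\gamma^2).$$

Hence $W(1/\lambda)$ tends to the minimum that appears in (8). We can therefore fix $q$ and $\gamma$ so that $W(1/\lambda)>r$.

By (1) and the continuity of $W$, there is $s_1>0$, depending only on $\varepsilon$, $\lambda$ and $C$, such that $w(s)\ge r$ for $s\le s_1$. For every $s$, we also have $w(s)\ge\min\{1,1/t(s)\}\ge e^{-Cs}$. With $D=C+(\ln r)/s_1$, these two bounds give

$$w(s)\ge re^{-Ds}\qquad\text{for all }s>0. \tag{9}$$

Choose $\delta>0$ such that $re^{-D\delta}>\rho-\varepsilon$ and $\lambda e^{C\delta}<\lambda+\varepsilon$.

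*Lower bound.* Since $S\le u$, the optimal value under $S$ is at most $V^+$. On the event $\{V^+\le\delta k\}$, inequality (9) thus gives

$$\prod_{i\in x^*(S)}w(S_i)\ge(re^{-D\delta})^k.$$

Take $M=(\rho-\varepsilon)^k$. By Markov's inequality, Proposition 3 and $2^\gamma\le2$,

$$\mathbb P(N<M)\le(2M)^\gamma\,\mathbb E(M+N)^{-\gamma}\le2\,\mathbb P(V^+>\delta k)+2\Big(\frac{\rho-\varepsilon}{re^{-D\delta}}\Big)^{\gamma k}. \tag{10}$$

*Upper bound.* If $x\in Opt_{max}$, then for all $y\in\mathcal X$,

$$l^Tx=(\underline c^x)^Tx\le(\underline c^x)^Ty\le u^Ty.$$

Hence $l^Tx\le V^+$. Let $N'$ be the number of maximal solutions with $l^Tx\le\delta k$. Then $N'=N$ on $\{V^+\le\delta k\}$. Summing (4) over $x$ with $v=\delta k$, and using (1), we get $\mathbb EN'\le(\lambda e^{C\delta})^k$. Therefore

$$\mathbb P\big(N>(\lambda+\varepsilon)^k\big)\le\mathbb P(V^+>\delta k)+\Big(\frac{\lambda e^{C\delta}}{\lambda+\varepsilon}\Big)^k. \tag{11}$$

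The ratios in (10) and (11) are smaller than one. Adding the two inequalities proves the result. □

**Example 5** (Example 3 continued). *Let $\lambda=2$. Taking $q=0.266$ in (8) gives $\rho(2)>1.579$. With probability tending to one, there are therefore more than $1.579^{\,p}$ maximal assignments, and the same holds for spanning trees and tours. For any fixed $\lambda>1$, listing $Opt_{max}$ takes time exponential in $p$ on almost all instances of these problems.*

**Remark 1.** *Some condition on $V^+$ is needed, as a feasible set with a single member shows. The proof of the lower bound only requires every solution to have at least $k$ elements. The proof of the upper bound only requires at most $k$.*

### 4.3. Sharpness

We now compute the exact growth rate for two feasible sets. Let $\sigma(\lambda)>1$ be the unique positive solution of

$$\sigma^\lambda=(1+\sigma)^{\lambda-1}.$$

Equivalently, $z=1/\sigma$ solves $z(1+z)^{\lambda-1}=1$.

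**Proposition 5.** *Consider the exponential model with fixed $\lambda>1$, and let $k\to\infty$.*

*(i) If $\mathcal X$ consists of all $k$-element subsets of $n$ items (the selection problem) and $n/k\to\infty$, then $N^{1/k}\to\sigma(\lambda)$ in probability.*

*(ii) If $\mathcal X$ consists of $k!$ pairwise disjoint $k$-element sets, then $N^{1/k}\to\lambda$ in probability.*

*In both cases, $V^+/k\to0$ in probability.*

*Proof.* (i) Let $l_{(1)}<l_{(2)}<\cdots$ be the sorted lower costs. Let $d_j$ be the number of lower costs in $(l_{(j+1)},\lambda l_{(j+1)}]$. By Proposition 1, $x$ is maximal iff $\max_{i\in x}l_i\le\lambda\min_{i\notin x}l_i$. We classify the maximal solutions by the rank $j+1$ of the cheapest item that they omit, and obtain

$$N=\sum_{j=0}^k\binom{d_j}{k-j}.$$

For fixed $s>0$, the number of indices with $l_i\le sk/n$ is binomial with mean $(s+o(1))k$. After division by $k$, it converges to $s$ in probability. By monotonicity, this convergence is uniform on bounded intervals. Consequently, uniformly for $0\le j\le k$ and in probability,

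$$n\,l_{(j+1)}=j+o(k),\qquad d_j=(\lambda-1)j+o(k).$$

In particular, $V^+/k\le\lambda l_{(k)}\to0$.

Let $z=1/\sigma(\lambda)$. Each term of the sum satisfies

$$\binom{d_j}{k-j}\le(1+z)^{d_j}z^{j-k}=z^{-k}\big(z(1+z)^{\lambda-1}\big)^je^{o(k)}=z^{-k}e^{o(k)}.$$

This gives the upper estimate. For the lower estimate, take $q=z/(1+z)$ and $j=\lfloor k/(1+(\lambda-1)q)\rfloor$. Then $k-j=q(\lambda-1)j+O(1)$. By Stirling's formula, the $j$th term equals $\exp((\lambda-1)jH(q)+o(k))$. Since $H(q)=\ln(1+z)-q\ln z$, we have

$$(\lambda-1)H(q)=-\big(1+(\lambda-1)q\big)\ln z.$$

The $j$th term is thus $z^{-k}e^{o(k)}$, which proves (i).

(ii) The lower costs $T=l^Tx$ of the $k!$ solutions are independent Gamma variables, and

$$e^{-v}\frac{v^k}{k!}\le\mathbb P(T\le v)\le\frac{v^k}{k!}.$$

As the solutions are disjoint, one of them is maximal iff its lower cost is at most $\lambda V$.

Fix $a\in(1/\lambda,1)$. The union bound gives $\mathbb P(V\le a)\le a^k\to0$. The number of solutions with $T\le\lambda a$ is binomial, with mean at least $e^{-\lambda}(\lambda a)^k\to\infty$. Hence, with probability tending to one, $a<V\le\lambda a$ and $N\ge\frac12e^{-\lambda}(\lambda a)^k$. In particular, $V^+/k\to0$. We conclude by letting $a\to1$ and using the upper bound of Proposition 4. □

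Case (ii) shows that the upper base in Proposition 4 is optimal. In case (i), the mean is $\lambda^{k-o(k)}$ by (3). It exceeds the typical value by an exponential factor, because $\sigma(\lambda)<\lambda$: by Bernoulli's inequality, $(1+1/\lambda)^{\lambda-1}<\lambda$ for $1<\lambda\le 2$, and this is also clear for $\lambda>2$, since $(1+1/\lambda)^{\lambda}\le 1+\lambda$ there. Case (i) also limits any improvement of the lower base.

**Corollary 2.** *For every $\lambda>1$, the largest constant that can replace $\rho(\lambda)$ in Proposition 4 lies in $[\rho(\lambda),\sigma(\lambda)]$. As $\lambda\to\infty$, both endpoints are asymptotic to $\lambda/\ln\lambda$.*

*Proof.* The first claim follows from Propositions 4 and 5(i).

For $z=a\ln\lambda/\lambda$ with $a>0$ fixed, we have $\ln z+(\lambda-1)\ln(1+z)=(a-1+o(1))\ln\lambda$. As the left-hand side is increasing in $z$, it follows that $\sigma(\lambda)\sim\lambda/\ln\lambda$.

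Now take $q=\ln\lambda/\lambda$ in (8). Then $\kappa_q=(1+\ln\lambda-q)/\lambda$ and $H(q)=q(\ln(1/q)+1+O(q))$. Hence

$$\frac{(1-1/\lambda)H(q)}{\kappa_q}=\ln\lambda-\ln\ln\lambda+o(1).$$

Both terms in the minimum in (8) are thus asymptotic to $\lambda/\ln\lambda$. Together with $\rho(\lambda)\le\sigma(\lambda)$, this proves the second claim. □

The two bases are also close for moderate $\lambda$, as the rounded values in Table 1 show. In particular, $\sigma(2)=(1+\sqrt5)/2$.

| $\lambda$ | 1.1 | 1.5 | 2 | 4 | 10 |
|---|---|---|---|---|---|
| $\rho(\lambda)$ | 1.06 | 1.30 | 1.58 | 2.54 | 4.87 |
| $\sigma(\lambda)$ | 1.07 | 1.32 | 1.62 | 2.63 | 5.06 |

Table 1: The general lower base $\rho(\lambda)$ and the exact base $\sigma(\lambda)$ of the selection problem.

## 5. Conclusion

We have counted the maximal, or E-admissible, solutions of 0-1 problems with random evidential costs. Under Assumptions 1 and 2, if all solutions have $k$ elements and the optimal cost is $o(k)$, their number is exponential in $k$ with high probability. The base lies between $\rho(\lambda)$ and $\lambda$, whatever the feasible set. Within this class of problems, no combinatorial structure keeps the list of non-dominated solutions short. In the exponential model, shortest paths in complete graphs have polynomially many maximal solutions on average, because optimal paths have few edges.

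Topics for further work include i) closing the gap in Corollary 2, where we conjecture that the selection problem is extremal, so that $\sigma(\lambda)$ is the best lower base; ii) finding the exact growth rates for assignments and spanning trees, and relating them to the geometry of near-optimal solutions studied in [2]; iii) obtaining similar counts when the focal sets are not rectangles, as in [12], where Proposition 1 is no longer available.
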